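\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand\rw{\hookrightarrow}
\newcommand\e{\varepsilon}
\newcommand\cB{\mathcal{B}}
\newcommand\cC{\mathcal{C}}
\newcommand\cH{\mathcal{H}}
\newcommand\cR{\mathcal{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\m[1]{\mathsf{#1}}
\newcommand\bu{\mathbin{\bullet}}
\newcommand\lt{\triangleleft}
\newcommand\rt{\triangleright}
\newcommand\G{\m{G}}
\newcommand\tok{\m{tok}}
\newcommand\done{\m{done}}
\newcommand\lit{\m{lit}}
\newcommand\hd{\m{hd}}
\newcommand\tl{\m{tl}}
\newcommand\ev{\m{ev}}
\newcommand\plug{\m{plug}}
\newcommand\out{\m{out}}
\newcommand\theory[1]{\par\vspace*{1mm}\noindent{\bf Theory for #1:}}

\begin{document}
\title{Native Computation in Finite Convergent Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lean evaluates arithmetic on literals with binary algorithms, while
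the same operators obey unary recursion equations on open terms. The
obvious way of having both in Dedukti is not confluent. We prove that,
for first-order equations, both can be had. Take a finite, orthogonal
and terminating first-order system, and a left-linear rule whose
variables range over words and whose instances on words hold in that
system. The rule can be made available, at a linear cost per use, in a
finite left-linear extension that has the same equations on the old
terms and is confluent and terminating on all well-sorted terms, open
ones included. So any correct algorithm for an operator of the system
can be run by rewriting, with a constant overhead. We also prove that
no recursively enumerable class of confluent systems, such as the
weakly orthogonal ones, has this property.
\end{abstract}

\section{Introduction}

Many formal proofs are feasible only because the kernel that checks
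them computes fast. Proof assistants therefore replace some of their
definitions by native code. A logical framework that rechecks their
libraries must follow these computations, preferably without trusting
that code. In Dedukti \cite{dedukti}, the natural tool for this is
rewriting. But the rules of a theory are expected to be confluent on
all terms, since type preservation and the completeness of the
conversion test are derived from confluence.

In \cite{bv}, Blanqui and Vaishnav encode a large part of Lean in
Dedukti, and leave Lean's native arithmetic for future work. Writing
binary algorithms as rewrite rules is easy. The difficulty is that a
native operator must also keep its recursion equations on open
terms. The two computations agree for a reason that needs induction,
whereas confluence asks for an agreement on variables. The same
conflict arises whenever a definition is paired with a faster
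implementation.

This paper resolves the conflict for all operators defined by a
finite, orthogonal and terminating first-order system. Any rule that
is valid on words can be offered as a shortcut in a finite, left-linear
and convergent extension (Theorem~\ref{th-main}). This gives native
arithmetic (Corollary~\ref{cor-arith}) in a Dedukti theory that is
confluent with $\beta$ (Corollary~\ref{cor-dk}). It also shows that
conversions in a convergent system can be as short as the proofs of
any proof system for the closed equations of the original system
(Corollary~\ref{cor-proof}). The extension is locally confluent
whether or not the shortcut is valid, and validity is used only to
prove termination. Some feature of this kind is unavoidable: no
decidable sufficient criterion for confluence covers all cases
(Theorem~\ref{th-lower}).

Two restrictions should be kept in mind. First, Lean defines its
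operators with recursors, and we treat their recursion equations, not
the unfolding of these higher-order definitions. Second, we provide
one short reduction, given by a fixed strategy. The long reductions
remain, and normal forms are unchanged.

The two longest proofs are summarized in the text and given in full
after the references.

\subsection{Rewrite systems}

Unless stated otherwise, rewrite systems are finite, first-order and
many-sorted \cite{terese}. We write $\rw$ for reduction and
$\equiv_\cR$ for conversion in $\cR$. A system is convergent if it is
confluent and terminating on all well-sorted terms. It is orthogonal
if it is left-linear and has no critical pair, which implies
confluence. A system is locally confluent iff its critical pairs are
joinable. In that case, every terminating term has a unique normal
form \cite{huet}.

An orthogonal system terminates if every term has a terminating
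innermost reduction \cite{odonnell}. We use this as follows.

\begin{lemma}\label{lem-ext}
Let $\cB$ be orthogonal and terminating, and let $\cH$ be an
orthogonal extension of $\cB$ by rules headed by new symbols. If every
new symbol applied to normal forms has a terminating innermost
reduction, then $\cH$ terminates.
\end{lemma}

\begin{proof}
The same holds for a symbol of $\cB$ applied to normal forms. Indeed,
the maximal subterms headed by new symbols are normal, and the rules
of $\cB$ treat them as variables. We conclude by induction on
terms.\qed
\end{proof}

A \emph{word sort} is a sort with a distinguished constant $\e$ and
finitely many distinguished unary symbols, its letters, none of which
heads a rule. It may have other symbols too. A \emph{word} is a term
built from letters and $\e$. We write $a\,x$ for $a(x)$.

\subsection{Lean's native arithmetic}

The operators of Lean on natural numbers satisfy equations such as the
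following, which form an orthogonal and terminating system:
$$\begin{array}{l@{\qquad}l}
\m{add}(x,0)\rw x & \m{add}(x,\m{s}\,y)\rw\m{s}(\m{add}(x,y))\\
\m{mul}(x,0)\rw 0 & \m{mul}(x,\m{s}\,y)\rw\m{add}(\m{mul}(x,y),x)\\
\m{pow}(x,0)\rw \m{s}\,0 & \m{pow}(x,\m{s}\,y)\rw\m{mul}(\m{pow}(x,y),x)
\end{array}$$
Its kernel also has literals, which are convertible to the
corresponding numerals, and on which it evaluates these operators with
a bignum library \cite{lean4lean}. We represent literals with a word
sort $\m{Bin}$ whose letters are $\m{o}$ and $\m{i}$, least
significant digit first.

\theory{literals}
$$\begin{array}{c}
\lit(\e)\rw0\qquad \lit(\m{o}\,x)\rw\m{dbl}(\lit\,x)\qquad
\lit(\m{i}\,x)\rw\m{s}(\m{dbl}(\lit\,x))\\
\m{dbl}(0)\rw0\qquad\m{dbl}(\m{s}\,x)\rw\m{s}(\m{s}(\m{dbl}\,x))
\end{array}$$

Given a binary multiplication $\m{F}$, one would like to add
$\m{mul}(\lit\,x,\lit\,y)\rw\lit(\m{F}(x,y))$. This rule overlaps with
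those of $\lit$. It creates, for instance, the critical pair made of
$\m{mul}(\lit\,x,\m{dbl}(\lit\,y))$ and $\lit(\m{F}(x,\m{o}\,y))$.
These terms agree on all words, but they are not joinable when $x$ and
$y$ are variables.

\subsection{Stack machines}

A \emph{machine} has finitely many states, some of them final, and $n$
stacks, each with a word sort. Its rules have the form
$q(p_1,\dots,p_n)\rw q'(p'_1,\dots,p'_n)$ where, for each $i$, the
pair $(p_i,p'_i)$ is $(v\,x_i,v'x_i)$ or $(v\,\e,v'\e)$ for some
strings of letters $v,v'$. Left-hand sides are pairwise not unifiable,
and final states have no rule. A configuration is a state applied to
words. It is initial if it has the form $q_0(w_1,\dots,w_k,\e,\dots,\e)$,
where $q_0$ and the number $k$ of inputs are fixed. The machine is
\emph{total} if it reaches a final state from every initial
configuration. Machines simulate multitape Turing machines with a
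constant overhead.

A \emph{full pattern} of depth $D$ is a tuple whose components are of
the form $v\,x_i$ with $|v|=D$, or $v\,\e$ with $|v|<D$. If $D$
exceeds the length of the strings in a left-hand side, then a full
pattern is either an instance of it or not unifiable with it. A rule
marked ``otherwise'' stands for one rule for each full pattern that is
not an instance of a listed left-hand side.

The next notion is an equational form of Floyd's assertions
\cite{floyd}.

\begin{definition}[Annotation]
An annotation of a machine in a rewrite system $\cH$ is a family of
terms $P_q(x_1,\dots,x_n)$ of the same sort, one for each state, such
that $P_q(\vec p)\equiv_\cH P_{q'}(\vec p\,')$ for every rule
$q(\vec p)\rw q'(\vec p\,')$.
\end{definition}

Note that these conversions are between open terms.

\section{Construction overview}

\begin{definition}[Shortcut]
A shortcut for $\cB$ is a left-linear rule
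$f(\ell_1,\dots,\ell_j)\rw r$ over the signature of $\cB$ whose
variables have word sorts. It is valid if its two sides are
convertible in $\cB$ under every substitution of words for its
variables.
\end{definition}

\begin{theorem}\label{th-main}
Let $\cB$ be a finite, orthogonal and terminating system, and let $E$
be a finite set of valid shortcuts for $\cB$. One can compute a finite,
left-linear and convergent system $\cR\supseteq\cB$, with a new symbol
$\hat f$ for each head $f$ of a shortcut, such that:
\begin{enumerate}
\item the new rules are headed by new symbols, so that $\equiv_\cR$
  and $\equiv_\cB$ coincide on the terms of $\cB$, open or closed;
\item $\hat f(\vec z)\rw f(\vec z)$ is a rule of $\cR$;
\item for every shortcut $f(\vec\ell)\rw r$ in $E$ and every
  substitution $\theta$ of words of total length $N$, the term
  $\hat f(\vec\ell\theta)$ reduces to $r\theta$ in $O(N+1)$ steps.
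\end{enumerate}
\end{theorem}

By item 2, $\hat f$ satisfies all the equations of $f$. A translation
can thus use $\hat f$ wherever it used $f$.

We describe the construction for one shortcut $\ell\rw r$, with
$\ell=f(\vec\ell)$ and variables $x_1,\dots,x_k$. For several
shortcuts, one takes a disjoint copy of all the auxiliary sorts and
symbols for each of them, and the proofs are the same.

The term $\hat f(\vec\ell)$ rewrites to a term that holds the words
$\vec x$ on a tape, with a \emph{token} at the left end. If the token
falls off the left end, the term reduces to $\ell$. If it falls off
the right end, the term reduces to $r$. When some $x_i$ is a variable,
the token cannot cross the tape, so no new equation on open terms is
created.

A \emph{head} sweeps the tape back and forth. The token always moves
away from the head, and the head can overtake it. So the token can
reach either end. Moreover, whenever the head overtakes the token, the
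two outcomes can be joined nearby. The system is thus locally
confluent, for much the same reason as the classical system
$a\leftarrow b\rightleftarrows c\to d$, which is neither confluent nor
terminating.

To break the cycle, each round trip of the head performs one step of a
machine that evaluates $\ell$ and $r$ with the rules of $\cB$. The two
possible results are annotations of this machine, so a step changes
them only up to conversion. When the machine stops, they have become
the same term and the head is no longer needed. This slow evaluation
is available but is never required: the token can reach the right end
before the first step of the machine.

Convergence is required of all terms, so we must also deal with tapes
that no run produces. Section~\ref{sec-check} builds a machine that
copes with them, and Section~\ref{sec-tape} builds the tape.

\section{Rewrite system for checking a shortcut}
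\label{sec-check}

The machine stores terms in prefix notation. We add to $\cB$ a word
sort $\m{Code}$ whose letters are the symbols of $\cB$, a word sort
$\m{Cnt}$ with one letter $1$, a sort $\m{Elt}$ with symbols
$\m{in}_s:s\to\m{Elt}$ and $\out_s:\m{Elt}\to s$ for each sort $s$ of
$\cB$, and a sort of lists of elements. For
$g:s_1\times\dots\times s_j\to s$ in $\cB$, we abbreviate
$$g^*(L)=\m{in}_s\big(g(\out_{s_1}(\hd\,L),\dots,
\out_{s_j}(\hd(\tl^{j-1}L)))\big)::\tl^jL.$$

\theory{codes}
$$\begin{array}{l@{\qquad}l}
\out_s(\m{in}_s\,x)\rw x & \hd(x::L)\rw x\qquad\tl(x::L)\rw L\\
\ev(\e)\rw\m{nil} & \ev(g\,w)\rw g^*(\ev\,w)\\
\plug(\e,L)\rw L & \plug(g\,p,L)\rw\plug(p,g^*(L))\\
\m{take}(\e,L)\rw\m{nil} & \m{take}(1\,n,L)\rw\hd\,L::\m{take}(n,\tl\,L)\\
\m{drop}(\e,L)\rw L & \m{drop}(1\,n,L)\rw\m{drop}(n,\tl\,L)\\
\m{rv}(\e,y)\rw y & \m{rv}(a\,x,y)\rw\m{rv}(x,a\,y)
\end{array}$$
There is one copy of $\m{rv}$ for $\m{Code}$ and one for the sort of
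each $x_i$. Let $\cH_0$ be the resulting system. It is orthogonal. It
terminates by Lemma~\ref{lem-ext}, since each recursion is on the
letters of the first argument.

\begin{lemma}\label{lem-eval}
One can compute a machine $M$ with $k$ inputs and two annotations
$P,Q$ of $M$ in $\cH_0$ such that $P_{q_0}=\ell$, $Q_{q_0}=r$, and
$P_q=Q_q$ for every final state $q$. If the shortcut is valid, then
$M$ is total.
\end{lemma}

\begin{proof}
The machine writes the codes of both sides, normalizes them with the
rules of $\cB$, and merges the two results letter by letter. The point
is to move and copy subterms one letter at a time, so that each move
is justified by an equation on open terms. The details follow the
references.\qed
\end{proof}

From a configuration that no run produces, $M$ may diverge, or find
two different normal forms. We make it check its own past, by keeping
a history as in \cite{bennett}. Given any machine $M$, let $M^\circ$
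have two more stacks: a history $h$, whose letters are the rules of
$M$, and a budget $c$ of sort $\m{Cnt}$. Below, $e$ ranges over the
rules $q(\vec p)\rw q'(\vec p\,')$ of $M$, and $\vec x,\vec\e$ is the
pattern of the initial configurations.
$$\begin{array}{r@{~\rw~}l@{\quad}l}
\m{fw}_q(\vec p,h,1\,c) & \m{fw}_{q'}(\vec p\,',e\,h,c)\\
\m{fw}_q(\vec z) & \m{bw}_q(\vec z) & \text{otherwise, if $q$ is not final}\\
\m{bw}_{q'}(\vec p\,',e\,h,c) & \m{bw}_q(\vec p,h,1\,1\,c)\\
\m{bw}_{q_0}(\vec x,\vec\e,\e,c) & \m{fw}_{q_0}(\vec x,\vec\e,\e,1\,c)\\
\m{bw}_q(\vec z) & \m{fail}(\vec z) & \text{otherwise}
\end{array}$$
We use one depth $D$ for all the ``otherwise'' rules, larger than the
length of every string in the other left-hand sides. The initial state
is $\m{fw}_{q_0}$. The final states are $\m{fail}$ and the $\m{fw}_q$
with $q$ final. In a non-final state, every full pattern of depth $D$
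is an instance of exactly one left-hand side.

\begin{lemma}\label{lem-mortal}
If $M$ is total, then $M^\circ$ reaches a final state from every
configuration. On an input for which $M$ takes $T$ steps, $M^\circ$
takes $O(T+1)$ steps and leaves the same words on the stacks of $M$.
\end{lemma}

\begin{proof}
A forward phase consumes the budget, and a backward phase consumes the
history. So $M^\circ$ either reaches a final state or restarts from an
initial configuration of $M$ with an empty history. From there, a
round with budget $c$ either completes the run of $M$, or undoes $c$
steps and restarts with budget $2c+1$. It takes $O(c+1)$ steps.\qed
\end{proof}

Consequently, a function computed by a total machine $M$ can be added
to any orthogonal and terminating system. We read the rules of
$M^\circ$ as rewrite rules, let the final states return the output
stack, and add a symbol $\m{F}$ that rewrites to the initial state.
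Lemma~\ref{lem-ext} applies. Indeed, on normal arguments, the
reduction follows the run from the configuration obtained by replacing
by $\e$ whatever comes after the leading letters of each argument.

We now return to the machine of Lemma~\ref{lem-eval}. Let $\tau$ be
the sort of $\ell$. We extend $\cH_0$ to $\cH$ with a new sort of
Booleans, a constant $\m{err}$ of sort $\tau$, and the following
rules, where ``otherwise'' again uses the depth $D$.

\theory{histories}
$$\begin{array}{c}
\m{back}_{q'}(\vec p\,',e\,h)\rw\m{back}_q(\vec p,h)\qquad
\m{back}_{q_0}(\vec x,\vec\e,\e)\rw\m{true}\\
\m{back}_q(\vec z)\rw\m{false}~~\text{otherwise}\qquad
\m{if}(\m{true},z)\rw z\qquad\m{if}(\m{false},z)\rw\m{err}
\end{array}$$
The system $\cH$ is orthogonal, and it terminates by
Lemma~\ref{lem-ext}. We put
$$P^\circ_{\m{fw}_q}(\vec z,h,c)=P^\circ_{\m{bw}_q}(\vec z,h,c)
=\m{if}(\m{back}_q(\vec z,h),P_q(\vec z)),\qquad
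P^\circ_{\m{fail}}=\m{err},$$
and define $Q^\circ$ from $Q$ in the same way.

\begin{lemma}\label{lem-annot}
$P^\circ$ and $Q^\circ$ are annotations of $M^\circ$ in $\cH$, and are
equal on final states. On the arguments $\vec x,\vec\e,\e,\e$ of the
initial state, they reduce in two steps to $\ell$ and $r$
respectively.
\end{lemma}

\begin{proof}
For the first and third rules of $M^\circ$, use the first rule of
$\m{back}$ and the fact that $P$ and $Q$ are annotations. The second
and fourth rules do not change the annotations. On the patterns of the
fifth rule, $\m{back}_q$ rewrites to $\m{false}$. The remaining claims
are immediate.\qed
\end{proof}

\section{Rewrite system for taking a shortcut}
\label{sec-tape}

From now on, $q$ ranges over the states of $M^\circ$, $q_0$ is its
initial state, and $n$ is its number of stacks. All stacks are stored
on one tape, with a mark $\bot$ for the bottom of a stack. Put
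$a\bu z=a\,z$ if $a$ is a letter, and $\bot\bu z=\e$. Extend this to
strings by $(uv)\bu z=u\bu(v\bu z)$.

A \emph{window} is a tuple $\vec v$, where $v_i$ is a string of $D$
symbols, each of which is a letter of stack $i$ or $\bot$. Then
$\vec v\bu\vec z$ is a full pattern. So, for each non-final $q$, we
can fix a state $q'$ and strings $\vec u$ such that
\begin{equation}\label{eq-step}
q(\vec v\bu\vec z)\rw q'(\vec u\bu\vec z)
\end{equation}
is an instance of a rule of $M^\circ$.

We add a sort $\m{Tape}$ with a constant $\e$, unary symbols $\tok$
and $\done$, a symbol $\m{load}$ that takes the $k$ inputs, and unary
\emph{cells} $(i,a)$, where $a$ is a letter of stack $i$ or $\bot$.
For a cell $c$, let $c\bu_iz$ be $a\bu z$ if $c=(i,a)$, and $z$ if $c$
belongs to another stack. The symbols $\m{fwd}_i$ and $\m{rev}_i$ have
the sort of stack $i$. They extract that stack from a tape, read
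forwards or backwards.

The head is a symbol $\G^\sigma_\mu:\m{Tape}\times\m{Tape}\to\tau$. Its
arguments are the parts of the tape to its left and to its right, both
listed starting from the head. The \emph{side} $\sigma\in\{\lt,\rt\}$
says where the token is. The \emph{mode} $\mu$ is a state $q$ when the
head moves right. It is a pair $q,\vec v$, with $q$ not final, when
the head moves left. On its way left, the head collects in $\vec v$
the top $D$ symbols of each stack. For $s=\G^\sigma_\mu(X,Y)$, we put
$$S_i(s)=\m{rev}_i(X,\,v_i\bu\m{fwd}_i(Y)),\qquad
P[s]=P^\circ_q(\vec S(s)),\qquad Q[s]=Q^\circ_q(\vec S(s)),$$
where $v_i$ is the empty string if $\mu=q$.

\begin{figure}[!t]
\caption{The rules added to $\cH$\label{fig}}
{\small
\theory{tapes}
$$\begin{array}{c}
\tok(c\,X)\rw c(\tok\,X)\qquad\tok(\e)\rw\done(\e)\\
\tok(\done\,X)\rw\tok\,X\qquad c(\done\,X)\rw\done(c\,X)\\
\m{load}(\e,\dots,\e,a\,y_i,y_{i+1},\dots,y_k)\rw
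(i,a)\,\m{load}(\e,\dots,\e,y_i,y_{i+1},\dots,y_k)\\
\m{load}(\e,\dots,\e)\rw\e
\end{array}$$
\theory{stacks} (with $\m{t}\in\{\tok,\done\}$)
$$\begin{array}{c}
\m{fwd}_i(\e)\rw\e\qquad\m{fwd}_i(c\,Y)\rw c\bu_i\m{fwd}_i(Y)\qquad
\m{fwd}_i(\m{t}\,Y)\rw\m{fwd}_i(Y)\\
\m{fwd}_i(\m{load}(\vec y))\rw y_i~~(i\le k)\qquad
\m{fwd}_i(\m{load}(\vec y))\rw\e~~(i>k)\\
\m{rev}_i(\e,z)\rw z\qquad\m{rev}_i(c\,X,z)\rw\m{rev}_i(X,c\bu_iz)\qquad
\m{rev}_i(\m{t}\,X,z)\rw\m{rev}_i(X,z)
\end{array}$$
\theory{the head} (the state is final in (halt), and non-final in the
other left-hand sides)
$$\begin{array}{l@{\quad}r@{~\rw~}l}
\text{(right)} & \G^\sigma_q(X,c\,Y) & \G^\sigma_q(c\,X,Y)\\
\text{(turn)} & \G^\sigma_q(X,\e) & \G^\sigma_{q,(\bot^D,\dots,\bot^D)}(X,\e)\\
\text{(left)} & \G^\sigma_{q,\vec v}((i,a)\,X,Y) & \G^\sigma_{q,\vec v'}(X,(i,b)\,Y)\\
\text{(step)} & \G^\sigma_{q,\vec v}(\e,Y) & \G^\sigma_{q'}(\e,U\,Y)\\[1mm]
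\text{(pass)} & \G^\rt_q(X,\tok\,Y) & \G^\lt_q(\tok\,X,Y)\\
& \G^\lt_{q,\vec v}(\tok\,X,Y) & \G^\rt_{q,\vec v}(X,\tok\,Y)\\[1mm]
\text{(erase)} & \G^\lt_\mu(X,\done\,Y) & \G^\lt_\mu(X,Y)\\
& \G^\rt_\mu(\done\,X,Y) & \G^\rt_\mu(X,Y)\\[1mm]
\text{(exit)} & \G^\lt_\mu(\done\,X,Y) & P[\G^\lt_\mu(X,Y)]\\
& \G^\rt_\mu(X,\done\,Y) & Q[\G^\rt_\mu(X,Y)]\\[1mm]
\text{(halt)} & \G^\sigma_q(X,Y) & P[\G^\sigma_q(X,Y)]
\end{array}$$
In (left), $a\,v_i=v'_i\,b$ with $b$ a single symbol, and $v'_j=v_j$
for $j\ne i$. In (step), $q'$ and $\vec u$ are given by
(\ref{eq-step}), and $U$ is the string of cells obtained by tagging
the symbols of each $u_i$ with $i$ and concatenating.
\theory{the shortcut}
$$\hat f(\vec z)\rw f(\vec z)\qquad\qquad
\hat f(\vec\ell)\rw\G^\lt_{q_0}(\tok\,\e,\m{load}(x_1,\dots,x_k))$$
}
\end{figure}

\begin{definition}
The system $\cR$ is $\cH$ together with all the rules of
Fig.~\ref{fig}. The system $\cR_0$ is $\cH$ together with the theories
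for tapes and stacks only.
\end{definition}

The symbol $\done$ tells the head that the token has reached an end.
The rule (erase) is only useful on tapes with several tokens, which no
run produces.

\begin{lemma}\label{lem-inv}
Let $s\rw s'$ be a step between terms headed by $\G$ symbols, that is,
a step of $\cR_0$ in an argument, or a root step other than (exit) and
(halt). Then $P[s]\equiv_{\cR_0}P[s']$ and $Q[s]\equiv_{\cR_0}Q[s']$.
Moreover, $S_i(s)\equiv_{\cR_0}S_i(s')$ unless the rule is (step). In
that case, $q(\vec S(s))\rw q'(\vec S(s'))$ is a transition of
$M^\circ$ up to $\equiv_{\cR_0}$.
\end{lemma}

\begin{proof}
Steps in an argument are clear. Let $z_i=\m{fwd}_i(Y)$. The terms
$S_i(s)$ and $S_i(s')$ have the following common reduct:
\begin{itemize}
\item for (right), $\m{rev}_i(X,c\bu_iz_i)$;
\item for (turn), $\m{rev}_i(X,\e)$;
\item for (left), $\m{rev}_i(X,(a\,v_i)\bu z_i)$ for the stack of the
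  cell, and $\m{rev}_i(X,v_i\bu z_i)$ for the other stacks;
\item for (pass) and (erase), $\m{rev}_i(X,v_i\bu z_i)$.
\end{itemize}
For (step), $S_i(s)$ reduces to $v_i\bu z_i$ and $S_i(s')$ reduces to
$u_i\bu z_i$. We conclude by (\ref{eq-step}) and
Lemma~\ref{lem-annot}.\qed
\end{proof}

\begin{lemma}\label{lem-exits}
Let $s_0=\G^\lt_{q_0}(\tok\,\e,\m{load}(\vec x))$. Then $s_0\rw^*\ell$.
If $\theta$ substitutes words of total length $N$, then $s_0\theta$
reduces to $r\theta$ in $O(N+1)$ steps.
\end{lemma}

\begin{proof}
For the first claim, rewrite $\tok\,\e$ to $\done\,\e$ and apply
(exit). Each $S_i$ reduces to $x_i$ if $i\le k$, and to $\e$
otherwise. We conclude by Lemma~\ref{lem-annot}.

For the second claim, leave the token where it is and evaluate
$\m{load}$. Apply (right) $N$ times, (turn), (left) $N$ times, and
(pass). The token is now to the right of the head. Move it across the
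$N$ cells, turn it into $\done$, move $\done$ back, and apply (exit).
The rule (step) has not been used. So, by the computations of
Lemma~\ref{lem-inv}, each $S_i$ reduces in $O(N+1)$ steps to
$x_i\theta$ or $\e$, as before. There is a fixed number of occurrences
of the $S_i$, and we conclude by Lemma~\ref{lem-annot}.\qed
\end{proof}

\section{Convergence of the construction}

\begin{theorem}\label{th-conv}
Let $\cB$ be finite, orthogonal and terminating. Then $\cR$ is locally
confluent. If the shortcut is valid, then $\cR$ is also terminating,
hence confluent.
\end{theorem}

\begin{proof}
We first show that $\cR_0$ is convergent. By Lemma~\ref{lem-inv}, two
reducts of a term are then joinable as soon as both can exit on the
same side. This settles the critical pairs that are not joined by
moving cells. For termination, the head can make only finitely many
round trips, by Lemma~\ref{lem-mortal}. A normalization argument due
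to Gramlich \cite{gramlich} extends this to arbitrary contexts. The
details follow the references.\qed
\end{proof}

Theorem~\ref{th-main} follows. The system $\cR$ is finite and
left-linear by inspection, and it is convergent by
Theorem~\ref{th-conv}. Only the rules of $\cB$ apply to a term of
$\cB$, so item 1 follows from confluence. Item 2 holds by definition,
and item 3 by Lemma~\ref{lem-exits}.

\section{Dedukti theory for native computation}

\begin{corollary}\label{cor-arith}
Let $\cB$ be a finite, orthogonal and terminating system in which $0$
and $\m{s}$ head no rule, extended with the theory for literals. Take
finitely many symbols $f$ of $\cB$ that map numerals to numerals and,
for each one, a total machine that computes the same function on
binary words in time $T_f$. There is a finite, left-linear and
convergent extension of $\cB$, with the same equations on the terms of
$\cB$, in which $\hat f(\vec z)\rw f(\vec z)$ and
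$$\hat f(\lit\,w_1,\dots,\lit\,w_k)\rw^*\lit\,w$$
in $O(T_f(\vec w)+|\vec w|+1)$ steps, where $w$ is the output of the
machine on $\vec w$.
\end{corollary}

\begin{proof}
Add to $\cB$ a symbol $\m{F}$ for each machine, as explained after
Lemma~\ref{lem-mortal}. Apply Theorem~\ref{th-main} to the valid
shortcuts $f(\lit\,x_1,\dots,\lit\,x_k)\rw\lit(\m{F}(\vec x))$.\qed
\end{proof}

This covers the successor and the recursion equations of addition,
multiplication, subtraction and exponentiation. Comparisons are
treated in the same way, by decoding the output as a Boolean. Since
the result is again a literal, a closed expression can be evaluated
bottom-up, at the cost of its native evaluation.

To view $\cR$ as a Dedukti theory, we take one type for each sort and
give each symbol its simple type.

\begin{corollary}\label{cor-dk}
For $\cR$ as in Theorem~\ref{th-main}, the union of $\cR$ and $\beta$
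is confluent on all Dedukti terms, typed or not, and $\cR$ preserves
typing. Confluence persists when one adds pattern rules that form an
orthogonal system with $\beta$ and have no overlap with $\cR$.
\end{corollary}

\begin{proof}
A confluent many-sorted system remains confluent when sorts are
forgotten \cite{aoto}, and when it is curried \cite{kahrs}. The union
of $\beta$ with a confluent left-linear algebraic system, in which no
variable is applied, is confluent \cite{muller}. Left-linear pattern
systems without mutual overlap commute, and the union of two commuting
confluent relations is confluent \cite{oostrom}. This gives both
claims on confluence. Confluence makes products injective. So, in a
well-typed instance of a left-hand side, each variable receives a term
of the type of its sort, and the right-hand side has the required
type.\qed
\end{proof}

In Corollary~\ref{cor-arith}, $0$ and $\m{s}$ still head no rule. So
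the rules of the recursor on natural numbers can be added.

Theorem~\ref{th-main} is not specific to arithmetic. It turns any
sound way of certifying closed equations into conversions.

\begin{corollary}\label{cor-proof}
Let $\cB$ be finite, orthogonal and terminating, and let $\tau$ be one
of its sorts. Suppose that a machine maps every binary word $\pi$, in
time $T(\pi)$, to the prefix notations of two $\cB$-convertible closed
terms $t_\pi,u_\pi$ of sort $\tau$. There is a finite, left-linear and
convergent extension of $\cB$, with the same equations on the terms of
$\cB$, in which $t_\pi$ and $u_\pi$ are related by a conversion of
$O(T(\pi)+|\pi|+1)$ steps.
\end{corollary}

\begin{proof}
Add to $\cB$ the theory for codes, and symbols $\m{F}_1,\m{F}_2$ that
compute the reversed codes of $t_\pi$ and $u_\pi$. Let
$d_j(x)=\out_\tau(\hd(\plug(\m{F}_j(x),\m{nil})))$. The terms
$d_1(\pi)$ and $d_2(\pi)$ reduce to $t_\pi$ and $u_\pi$ in
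$O(T(\pi)+1)$ steps, because each letter of a code is consumed in a
bounded number of steps. So $d_1(x)\rw d_2(x)$ is a valid
shortcut. By Theorem~\ref{th-main}, a single term reduces to both
$d_1(\pi)$ and $d_2(\pi)$ in $O(|\pi|+1)$ steps.\qed
\end{proof}

\section{Limits of the usual confluence criteria}

Confluence in Dedukti is often obtained from a syntactic criterion,
such as weak orthogonality in \cite{bv}. We show that no such
criterion can replace our use of termination, whatever encoding is
chosen.

In this section, $\cS$ may be a finite first-order system, or a finite
Dedukti theory with $\beta$. An \emph{interpretation} $I$ of $\cB$ in
$\cS$ maps each symbol of $\cB$ to a term of $\cS$ with one parameter
per argument. It must make the two sides of each rule of $\cB$
convertible, and give distinct normal forms to $I(0)$ and
$I(\m{s}\,0)$. We write $\bar n$ for the binary word of $n$.

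\begin{theorem}\label{th-lower}
Let $\cC$ be a recursively enumerable class of finite confluent
systems, and let $b$ be a total computable function. There is a finite,
orthogonal and terminating system $\cB$, containing the theory for
literals and a symbol $f$ that maps every numeral to $0$, with the
following property. For every $\cS\in\cC$ and every interpretation $I$
of $\cB$ in $\cS$, there are infinitely many $n$ such that
$I(f(\lit\,\bar n))$ and $I(0)$ have no common reduct within $b(n)$
steps.
\end{theorem}

\begin{proof}
From an index $e$ of a partial computable function $\varphi_e$,
compute a machine for $\varphi_e$ on unary numerals. Let $\cB_e$ be
the theory for literals together with the symbol $f$ obtained from
this machine as after Lemma~\ref{lem-mortal}. If $\varphi_e$ is total,
then $\cB_e$ is orthogonal and terminating, and $f$ computes
$\varphi_e$.

Call $n$ a certificate for $e$ if it encodes the following data:
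\begin{itemize}
\item a system $\cS$ and a stage at which it is enumerated in $\cC$;
\item a map $I$ from the symbols of $\cB_e$ to terms of $\cS$;
\item conversions and reductions which show that $I$ is an
  interpretation;
\item an arbitrary padding.
\end{itemize}
This is decidable. Let $g(e,n)=1$ if $n$ is a certificate for $e$ and
the terms $I(f(\lit\,\bar n))$ and $I(0)$ have a common reduct within
$b(n)$ steps. Let $g(e,n)=0$ otherwise. Reduction is finitely
branching, so $g$ is total and computable. By Kleene's recursion
theorem, there is $e$ such that $\varphi_e(n)=g(e,n)$ for all $n$. Put
$\cB=\cB_e$.

Suppose that $g(e,n)=1$. Then $f(\lit\,\bar n)$ reduces to $\m{s}\,0$
in $\cB$. So $I(f(\lit\,\bar n))$ is convertible in $\cS$ to both
$I(\m{s}\,0)$ and $I(0)$. These have distinct normal forms, which
contradicts the confluence of $\cS$. Hence $g(e,n)=0$ for all $n$, and
$f$ maps every numeral to $0$. Finally, every pair $\cS,I$ has
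infinitely many certificates $n$, and $g(e,n)=0$ for each of them.\qed
\end{proof}

The theorem applies to the orthogonal systems, to the weakly
orthogonal ones, and to the systems accepted by any sound confluence
checker. For the same $\cB$, Corollary~\ref{cor-arith} gives a
convergent system in which $f$, interpreted by $\hat f$, is evaluated
on $\lit\,\bar n$ in $O(\log n)$ steps.

\section{Related work}

In \cite{bv}, Blanqui and Vaishnav translate Lean to Dedukti, and name
native arithmetic as one of the obstacles that remain. In
\cite{lean4lean}, Carneiro describes how the Lean kernel treats
literals. In \cite{armand}, Armand, Gr\'egoire, Spiwack and Th\'ery add
machine integers to Coq. In both kernels, the native operations belong
to the trusted code.

In \cite{cohen} and \cite{walters}, Cohen and Watson, and Walters and
Zantema, study rewrite systems for positional arithmetic, whose
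purpose is to compute on closed terms. In \cite{contejean}, Contejean,
March\'e and Rabehasaina give systems that are convergent modulo
associativity and commutativity. These works choose equations that
suit particular algorithms. Here, both the equations and the algorithm
are prescribed.

In \cite{bergstra}, Bergstra and Tucker specify every finitely
generated computable algebra by a finite convergent system with hidden
symbols. Their specifications are correct for closed terms, and are
not required to satisfy given equations on open terms.

In \cite{bauer}, Bauer and Otto show that the derivations of a finite
convergent string rewriting system can be much longer than the
complexity of its word problem warrants. In \cite{madlener} and
\cite{bors}, Madlener and Otto for monoids, and Birget, Olshanskii,
Rips and Sapir for groups, close this gap by passing to a larger
finite presentation, which need not be convergent.
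Corollary~\ref{cor-proof} is a result of the same kind for the closed
terms of orthogonal systems, and it preserves convergence.

Several of our ingredients are classical. Machines that halt from
every configuration go back to Davis \cite{davis}, histories to
Bennett \cite{bennett}, and annotations to Floyd \cite{floyd}. Our
treatment of contexts in the termination proof follows Gramlich
\cite{gramlich}. The token was suggested by the examples in
\cite{huet} of locally confluent systems that fail to be confluent
because they do not terminate. What is new, to our knowledge, is to
turn such a failure into a tool: the cycle is made to drive a
verification of the shortcut, and it ends when that verification
succeeds.

\section{Conclusion and future work}

We have shown that a finite, orthogonal and terminating first-order
system can be given any valid shortcuts on words, while staying finite,
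left-linear and convergent, and keeping its equations. We have also
shown that no recursively enumerable class of confluent systems allows
this in general.

This does not yet complete the treatment of Lean's literals. One would
have to replace the first-order system by an arbitrary orthogonal
Dedukti theory, so that the operators can still be unfolded to their
definitions by recursors. One would also have to prove that the new
symbols give no new inhabitants to the old types, whereas we only
proved that they give no new equations between the terms of $\cB$. We
have not implemented the construction. Finally, we do not know whether
Theorem~\ref{th-main} holds for every convergent system $\cB$.

\begin{thebibliography}{99}
\bibitem{aoto} Aoto, T., Toyama, Y.: Persistency of confluence.
J. Univers. Comput. Sci. 3(11) (1997)
\bibitem{armand} Armand, M., Gr\'egoire, B., Spiwack, A., Th\'ery, L.:
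Extending Coq with imperative features and its application to SAT
verification. In: ITP (2010)
\bibitem{dedukti} Assaf, A., et al.: Dedukti: a logical framework based
on the $\lambda\Pi$-calculus modulo theory. arXiv:2311.07185
\bibitem{bauer} Bauer, G., Otto, F.: Finite complete rewriting systems
and the complexity of the word problem. Acta Informatica 21 (1984)
\bibitem{bennett} Bennett, C.H.: Logical reversibility of computation.
IBM J. Res. Dev. 17(6) (1973)
\bibitem{bergstra} Bergstra, J.A., Tucker, J.V.: Equational
specifications, complete term rewriting systems, and computable and
semicomputable algebras. J. ACM 42(6) (1995)
\bibitem{bors} Birget, J.-C., Olshanskii, A.Yu., Rips, E., Sapir, M.V.:
Isoperimetric functions of groups and computational complexity of the
word problem. Ann. of Math. 156(2) (2002)
\bibitem{bv} Blanqui, F., Vaishnav, R.: Encoding Lean's type theory in
Dedukti. arXiv:2609.24604 (2026)
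\bibitem{lean4lean} Carneiro, M.: Lean4Lean. arXiv:2403.14064
\bibitem{cohen} Cohen, D., Watson, P.: An efficient representation of
arithmetic for term rewriting. In: RTA (1991)
\bibitem{contejean} Contejean, E., March\'e, C., Rabehasaina, L.:
Rewrite systems for natural, integral, and rational arithmetic. In:
RTA (1997)
\bibitem{davis} Davis, M.: A note on universal Turing machines. In:
Automata Studies. Princeton University Press (1956)
\bibitem{floyd} Floyd, R.W.: Assigning meanings to programs. In: Proc.
Symp. Appl. Math. 19 (1967)
\bibitem{gramlich} Gramlich, B.: Abstract relations between restricted
termination and confluence properties of rewrite systems. Fundam.
Inform. 24 (1995)
\bibitem{huet} Huet, G.: Confluent reductions: abstract properties and
applications to term rewriting systems. J. ACM 27(4) (1980)
\bibitem{kahrs} Kahrs, S.: Confluence of curried term-rewriting
systems. J. Symb. Comput. 19(6) (1995)
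\bibitem{madlener} Madlener, K., Otto, F.: Pseudo-natural algorithms
for the word problem for finitely presented monoids and groups.
J. Symb. Comput. 1(4) (1985)
\bibitem{muller} M\"uller, F.: Confluence of the lambda calculus with
left-linear algebraic rewriting. Inf. Process. Lett. 41(6) (1992)
\bibitem{odonnell} O'Donnell, M.J.: Computing in Systems Described by
Equations. LNCS 58, Springer (1977)
\bibitem{oostrom} van Oostrom, V.: Confluence for abstract and
higher-order rewriting. Ph.D. thesis, Vrije Universiteit Amsterdam
(1994)
\bibitem{terese} Terese: Term Rewriting Systems. Cambridge University
Press (2003)
\bibitem{walters} Walters, H.R., Zantema, H.: Rewrite systems for
integer arithmetic. In: RTA (1995)
\end{thebibliography}

\newpage
\noindent{\bf Proof of Lemma \ref{lem-eval}:}
\begin{proof}
We describe $M$ phase by phase, together with the pair of its
annotations, which we write as one context $C$. Each rule of a phase
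is justified by a conversion of $\cH_0$, written $\equiv$. The first
rule of a phase tests that the auxiliary stacks of the phase are
empty, so that the annotation may begin to mention them. If a test
fails, no rule applies. This never happens in the runs described
below, except in the last phase when the shortcut is invalid.

The code of a term is the string of its symbols in prefix order. We
put $\langle p\rangle=\hd(\plug(p,\m{nil}))$, and we omit the sorts of
$\m{in}$ and $\out$.

\vspace*{1mm}\noindent{\bf(a) Scratch work.} The stacks that do not
occur in $C$ can be emptied, or used for any computation, without
changing $C$.

\vspace*{1mm}\noindent{\bf(b) Copy.} For a stack $x$ of sort
$\m{Code}$, we can go from $C[x,x]$ to $C[x,x']$, where $x'$ is a copy
of $x$. First move the letters of $x$ to a stack $y$, under the
annotation $C[\m{rv}(y,x),\m{rv}(y,x)]$. When $x$ is empty, move the
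letters of $y$ to both $x$ and $x'$, under the annotation
$C[\m{rv}(y,x),\m{rv}(y,x')]$. Each move is justified by
$\m{rv}(a\,y,x)\equiv\m{rv}(y,a\,x)$, and the start and end by
$\m{rv}(\e,x)\equiv x$.

\vspace*{1mm}\noindent{\bf(c) Detach and attach.} Put
$$A(p,n,w)=\hd(\plug(p,\m{take}(n,\ev\,w))),\qquad
A'(n,w)=\m{drop}(n,\ev\,w).$$
For a symbol $g$ of arity $j$, we have:
$$\begin{array}{r@{~\equiv~}l@{\qquad}r@{~\equiv~}l}
A(\e,1\,\e,w) & \hd(\ev\,w) & A'(1\,\e,w) & \tl(\ev\,w)\\
A(p,1\,n,g\,w) & A(g\,p,1^jn,w) & A'(1\,n,g\,w) & A'(1^jn,w)\\
A(p,\e,w) & \langle p\rangle & A'(\e,w) & \ev\,w
\end{array}$$
For the second line, note that $\m{take}(1\,n,g^*(L))$ and
$g^*(\m{take}(1^jn,L))$ both reduce to
$\m{in}(g(\out(\hd\,L),\dots))::\m{take}(n,\tl^jL)$. Likewise,
$\m{drop}(1\,n,g^*(L))$ and $\m{drop}(1^jn,L)$ both reduce to
$\m{drop}(n,\tl^jL)$.

The second line, read from left to right, is a loop of machine rules
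under the annotation $C[A,A']$. It leads from
$C[\hd(\ev\,w),\tl(\ev\,w)]$ to $C[\langle p\rangle,\ev\,w]$. If $w$
starts with the code of a term, the loop removes that code from $w$
and leaves its reverse in $p$. We call this \emph{detaching}. Read from
right to left, it is a loop that leads from
$C[\langle p\rangle,\ev\,w]$ to $C[\hd(\ev\,w),\tl(\ev\,w)]$ and puts
the code back on $w$. We call this \emph{attaching}.

\vspace*{1mm}\noindent{\bf(d) Reading a pattern.} Let $t$ be a linear
non-variable term of $\cB$, and suppose that $w$ starts with the code
of an instance of $t$. We go from $C[\ev\,w]$ to
$C[\m{in}(t\rho)::\ev\,w]$, where $x\rho=\out\langle p_x\rangle$ and
$p_x$ is a stack reserved for the variable $x$.

Traverse $t$ in prefix order. For a symbol $g$, pop $g$ from $w$,
using $\ev(g\,w)\equiv g^*(\ev\,w)$. For a variable $x$, detach to
$p_x$. After the first symbol, if $m$ subterms of $t$ remain to be
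read, they appear in the annotation as
$\out(\hd(\tl^{i}(\ev\,w)))$ for $i<m$, and the tail of the list is
$\tl^m(\ev\,w)$. So, while $m\ge1$, the stack $w$ occurs only within
$\hd(\ev\,w)$ and $\tl(\ev\,w)$, and (c) applies.

\vspace*{1mm}\noindent{\bf(e) Writing a term.} Let $t$ be any term of
$\cB$. We go from $C[\m{in}(t\rho)::\ev\,w]$ to $C[\ev\,w]$, while
pushing on $w$ the code of the instance of $t$ given by the $p_x$.

Traverse $t$ in reverse prefix order. The $m$ maximal subterms already
written appear as $\out(\hd(\tl^i(\ev\,w)))$ for $i<m$, and the tail
is $\tl^m(\ev\,w)$. For an occurrence of a variable $x$, copy $p_x$ by
(b) and attach the copy. For a symbol $g$, push $g$ on $w$, using again
$\ev(g\,w)\equiv g^*(\ev\,w)$. We end with
$C[\m{in}(\out(\hd(\ev\,w)))::\tl(\ev\,w)]$. A last rule tests that $w$
starts with a symbol $g$ of the sort of $t$, and leaves $w$
unchanged. For $w=g\,w'$, this annotation is convertible to
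$C[\ev\,w]$.

\vspace*{1mm}\noindent{\bf(f) Initialization.} We start from the pair
$(\ell,r)$. For each input $x_i$, move its letters to a stack $y$ as
in (b). When $x_i$ is empty, it appears in the annotation as
$\m{rv}(y,\e)$. Push the code of that constant $\e$ on an empty stack
$w$, which gives $\m{rv}(y,\out(\hd(\ev\,w)))$. Move the letters of $y$
to $w$, using
$$\m{rv}(a\,y,\out(\hd(\ev\,w)))\equiv\m{rv}(y,\out(\hd(\ev(a\,w)))).$$
When $y$ is empty, detach to $p_{x_i}$. The pair is now
$(\ell\rho,r\rho)$. Put $K(p,w)=\out(\hd(\plug(p,\ev\,w)))$. For every
term $t$, we have $t\equiv\out(\hd(\plug(\e,\m{in}(t)::\ev\,\e)))$. So,
by (e), we reach the pair $(K(p_1,w_1),K(p_2,w_2))$, where $p_1$ and
$p_2$ are empty and $w_1,w_2$ hold the codes of the two sides on the
given input.

\vspace*{1mm}\noindent{\bf(g) Normalization.} Since
$K(p,g\,w)\equiv K(g\,p,w)$, letters can be moved freely between $p_i$
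and $w_i$. For $i=1$ and then $i=2$, repeat the following.

Copy $w_i$ to a scratch stack and search it for a redex, by (a) and
(b). If there is one, move letters to $p_i$ until it is at the top of
$w_i$. Let $t\rw t'$ be its rule. Read $t$ by (d). Since
$t\rho\equiv t'\rho$, we can then write $t'$ by (e). Empty the
auxiliary stacks and move the letters of $p_i$ back to $w_i$.

This performs one step of $\cB$. As $\cB$ terminates, $w_1$ and $w_2$
eventually hold the codes of normal forms.

\vspace*{1mm}\noindent{\bf(h) Comparison.} Test that $p_1$ and $p_2$
are empty, and take the annotation $(K(p_1,w_1),K(p_1,w_2))$. While
$w_1$ and $w_2$ start with the same letter, pop it from both and push
it on $p_1$. When both are empty, go to the only final state, whose
two annotations are $K(p_1,\e)$. If the shortcut is valid, the two
normal forms are equal because $\cB$ is confluent. So this state is
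reached from every initial configuration.\qed
\end{proof}

\vspace*{3mm}
\noindent{\bf Proof of Theorem \ref{th-conv}:}
\begin{proof}
We proceed in four steps. Only the last one uses the validity of the
shortcut.

\vspace*{1mm}\noindent{\bf Step 1: $\cR_0$ is locally confluent.}
The system $\cH$ has no critical pair, and no overlap with the other
rules. The remaining critical pairs are the following.
\begin{itemize}
\item The two reducts of $\tok(c(\done\,X))$ both reduce to
  $c(\tok\,X)$.
\item A rule of $\m{fwd}_i$ or $\m{rev}_i$ for a cell or for $\tok$
  overlaps with one of the first four rules for tapes. These four
  rules only move, rename or delete $\tok$ and $\done$, which
  $\m{fwd}_i$ and $\m{rev}_i$ skip. So we join the pair by applying
  $\m{fwd}_i$ or $\m{rev}_i$ to all the displayed symbols.
\item The rule for $\m{fwd}_i(\m{load}(\vec y))$ overlaps with the
  rules of $\m{load}$. Both sides reduce to the $i$-th argument of the
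  original $\m{load}$ if $i\le k$, and to $\e$ otherwise.
\end{itemize}

\vspace*{1mm}\noindent{\bf Step 2: $\cR_0$ terminates.} Let $\cS$ be
$\cR_0$ or $\cR$, and assume that $\cS$ is locally confluent. We prove
that $g(\vec t)$ terminates in $\cS$ whenever the terms $\vec t$ do,
for each symbol $g$ of $\cR_0$. For $\cS=\cR_0$, termination follows
by induction on terms. The case $\cS=\cR$ is used in Step 4.

\vspace*{1mm}\noindent{\bf(a)} \emph{$g$ is a symbol of $\cH$.} Suppose
that $g(\vec t)=u_0\rw u_1\rw\cdots$ is infinite. In each $u_j$, every
subterm headed by a symbol outside $\cH$ terminates. This holds for
$u_0$. It is preserved by steps in terminating subterms, and by steps
of $\cH$ at non-terminating subterms. It implies that there is no
other kind of step. Steps of the second kind occur infinitely
often. Otherwise, the finite set of positions of non-terminating
subterms would eventually stop shrinking, and all later steps would
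take place in finitely many terminating subterms.

Let $\Phi(u)$ be obtained from $u$ by replacing each maximal
terminating subterm by its unique normal form. If $u'$ is obtained
from $u$ by normalizing some terminating subterms, then
$u'\rw^*\Phi(u)$. Hence $\Phi(u_j)\rw^*\Phi(u_{j+1})$ for a step of the
first kind.

Consider a step of the second kind, which contracts $t\rho$ by a rule
$t\rw t'$ of $\cH$. No proper non-variable subterm of $t$ unifies with
a left-hand side of $\cS$. So $\Phi(t\rho)=t(\Phi\circ\rho)$, the same
rule applies in $\Phi(u_j)$, and $\Phi(u_j)\rw^+\Phi(u_{j+1})$.

Thus $\Phi(u_0)$ does not terminate. But its subterms headed by
symbols outside $\cH$ are normal, and the rules of $\cH$ treat them as
variables. So all its reductions are reductions of $\cH$, which
terminates. This is a contradiction.

\vspace*{1mm}\noindent{\bf(b)} \emph{$g$ has sort $\m{Tape}$.} A tape
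is a string of cells, $\tok$ and $\done$, ending with $\e$, a variable
or $\m{load}(\vec y)$. We show that it terminates if $\vec y$ does.

Call \emph{loading steps} the steps of $\m{load}$ and the steps inside
$\vec y$. Each one removes $\m{load}$, or replaces some $y_i$ by a
reduct or a proper subterm. So there are finitely many. Let the
\emph{weight} be twice the number of $\tok$ plus the number of $\done$.
Each other step either decreases the weight, or keeps it and moves a
$\tok$ down or a $\done$ up across a cell. So there are finitely many
of them too.

\vspace*{1mm}\noindent{\bf(c)} \emph{$g$ is $\m{fwd}_i$ or
$\m{rev}_i$.} After the last loading step, each step of $g$ shortens
the tape or removes $g$, and no step lengthens the tape. So there are
finitely many steps of $g$. They only put letters, which head no rule,
above the recursive call or above the terminating second argument, or
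else erase these. When $g$ disappears, what remains is a string of
letters above a terminating term. We conclude by (b).

\vspace*{1mm}\noindent{\bf Step 3: $\cR$ is locally confluent.} By
Steps 1 and 2, $\cR_0$ is convergent. So terms related by
$\equiv_{\cR_0}$ are joinable.

Say that $s=\G^\sigma_\mu(X,Y)$ is \emph{ready} if its state is final,
or if its argument on the side $\sigma$ has the form
$c_1\cdots c_j(\done\,Z)$ or $\tok(c_1\cdots c_j\,\e)$. A ready term
reduces, by tape rules and then (exit), or by (halt), to a term
related by $\equiv_{\cR_0}$ to $P[s]$ if $\sigma=\lt$, and to $Q[s]$ if
$\sigma=\rt$. If the state is final, then $P[s]=Q[s]$. With
Lemma~\ref{lem-inv}, this gives:
\begin{quote}
$(*)$ Suppose that $s$ reduces, without (exit) or (halt), to ready
terms $s_1$ and $s_2$. If they have the same side, or if one of them
has a final state, then $s_1$ and $s_2$ are joinable. The same holds
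if $s_1$ is replaced by the result of applying (exit) to it.
\end{quote}
In a given mode, the rules (right), (turn), (left), (step) and (pass)
inspect the same argument and require different symbols, so they do
not overlap with each other. The rule (halt) overlaps with no rule, and
no rule is headed by $\done$ or $\e$. The following cases remain.

\begin{enumerate}
\item \emph{(exit) and another root rule.} The other rule inspects the
  argument opposite to the side $\sigma$, so it is not (pass). It keeps
  the side and at most pushes cells on $\done$. Its result is ready,
  and $(*)$ applies.

\item \emph{(erase) and (right), (turn), (left) or (step).} The latter
  rule at most pushes cells on the $\done$ to be erased. That $\done$
  can move back to the top and be erased, which gives the same term as
  applying the two rules in the other order. If (step) leads to a final
  state, we use $(*)$ instead.

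\item \emph{(erase) and (pass).} Applying (pass) first creates
  $\tok(\done\,Z)$, which rewrites to $\tok\,Z$. This is the result of
  (erase) followed by (pass).

\item \emph{(right) or (left), and $c(\done\,Z)\rw\done(c\,Z)$.} If
  this argument is on the side $\sigma$, both reducts are ready and
  $(*)$ applies. Otherwise, erase $\done$ in both reducts, and move the
  head in the one where it has not moved.

\item \emph{(pass) and $\tok(c\,Z)\rw c(\tok\,Z)$.} When the head moves
  right, the reducts $\G^\lt_q(\tok\,X,c\,Z)$ and
  $\G^\rt_q(X,c(\tok\,Z))$ both reduce to $\G^\lt_q(c(\tok\,X),Z)$. When
  it moves left, both reduce to $\G^\rt_{q,\vec v'}(Z,c'(\tok\,Y))$,
  where $\vec v'$ and $c'$ are given by (left) for $c$.

\item \emph{(pass) and $\tok(\done\,Z)\rw\tok\,Z$.} Apply (erase) to
  the first reduct and (pass) to the second one. The results are equal.

\item \emph{(pass) and $\tok\,\e\rw\done\,\e$, the head moving right.}
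  The reduct $\G^\rt_q(X,\done\,\e)$ is ready. The other reduct is
  $\G^\lt_q(\tok\,X,\e)$. By (turn) and (pass), it reduces to a ready
  term $\G^\rt_{q,\vec v}(X,\tok\,\e)$. We conclude by $(*)$.

\item \emph{(pass) and $\tok\,\e\rw\done\,\e$, the head moving left.}
  The reduct $\G^\lt_{q,\vec v}(\done\,\e,Y)$ is ready. The other reduct
  is $\G^\rt_{q,\vec v}(\e,\tok\,Y)$, which rewrites by (step) to
  $\G^\rt_{q'}(\e,U(\tok\,Y))$. If $q'$ is final, this term is ready.
  Otherwise, by (right) $|U|$ times and (pass), it reduces to the ready
  term $\G^\lt_{q'}(\tok(U'\e),Y)$, where $U'$ is the reverse of $U$. In
  both cases, $(*)$ applies.

\item \emph{The rules of $\hat f$.} The two rules overlap at the root,
  and the second one may overlap with rules of $\cB$ inside
  $\vec\ell$. The right-hand side of the second rule reduces to
  $f(\vec\ell)$ by Lemma~\ref{lem-exits}. So a root overlap on
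  $\hat f(\vec\ell\theta)$ is joined at $f(\vec\ell\theta)$. An inner
  overlap, with reduct $\hat f(\vec t)$, is joined at $f(\vec t)$.
\end{enumerate}

\vspace*{1mm}\noindent{\bf Step 4: $\cR$ terminates if the shortcut is
valid.} By Step 3, the cases (a), (b) and (c) of Step 2 hold for
$\cS=\cR$. It remains to treat $\G^\sigma_\mu$ and $\hat f$.

Consider a reduction from $\G^\sigma_\mu(X,Y)$, where $X$ and $Y$
terminate. If it uses (exit) or (halt) at the root, the result is built
from symbols of $\cH$, $\m{fwd}_i$, $\m{rev}_i$, and tapes in which the
arguments of $\m{load}$ terminate. So it terminates by (a), (b) and
(c). Suppose then that the reduction is infinite and stays headed by
$\G$ symbols. The other root rules do not duplicate $\m{load}$, so
there are finitely many loading steps, and we may assume that there is
none.

Suppose that (step) is applied infinitely often. Then so is (turn),
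and both arguments end with $\e$. Hence the normal forms of the $S_i$
are words. By Lemma~\ref{lem-inv}, each (step) performs one transition
of $M^\circ$ on these words, and the other steps leave them and the
state unchanged. This gives an infinite run of $M^\circ$. But $M$ is
total by Lemma~\ref{lem-eval}, so this contradicts
Lemma~\ref{lem-mortal}.

So (step) and (turn) are applied finitely often, and the head
eventually keeps the same direction. From then on, each (right) or
(left) removes a cell from the argument ahead of the head, which
receives no new cell. The rule (pass) applies at most once, since it
changes the side. The rule (erase) decreases the total weight of the
two arguments, which no step increases. So there are finitely many root
steps, and the remaining steps are finitely many by (b). This is a
contradiction.

Finally, let the terms $\vec t$ terminate. An infinite reduction from
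$\hat f(\vec t)$ must contain a root step. That step yields either $f$
applied to reducts of $\vec t$, or
$\G^\lt_{q_0}(\tok\,\e,\m{load}(\vec y))$ where the $y_i$ are subterms
of such reducts. Both terms terminate by the previous cases.

Thus $\cR$ terminates by induction on terms. It is confluent by
Newman's lemma.\qed
\end{proof}

\end{document}
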